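\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\DG}{\mathsf{DualGap}}
\newcommand{\LEW}{\mathsf{LEW}}
\newcommand{\RVL}{\mathsf{RVL}}
\newcommand{\hV}{\widehat V}
\newcommand{\oV}{\overline V}
\newcommand{\tV}{\widetilde V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Logarithmic Regret without the Curse of Multiagents\\
in KL-Regularized Markov Games}
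\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kullback--Leibler (KL) penalty of strength $\beta$ lowers the cost of learning a two-player zero-sum game from order $1/\eps^2$ to order $1/(\beta\eps)$. The known algorithms are centralized and model the payoffs of joint actions, whose number is exponential in the number of players. We prove that the fast rate holds for coarse correlated equilibria of general-sum Markov games with any number of players, each of whom sees only the state and its own actions and payoffs. With $S$ states, horizon $H$ and at most $A$ actions per player, a decentralized algorithm has regret $H^4SA/\beta$ times a polylogarithmic factor, for arbitrary reference policies. It finds an $\eps$-equilibrium in $\Ot(H^4SA/(\beta\eps))$ episodes, and we show that $\Omega(H^3SA/(\beta\eps))$ are necessary. A second algorithm returns a Markov equilibrium in $\Ot(H^5S^2A/(\beta\eps))$ episodes. Both algorithms learn Nash equilibria of zero-sum games, with $A+H$ in place of $A$. For matrix games the minimax sample complexity is $\widetilde\Theta(A/(\beta\eps))$. The proofs rest on a high-probability regret bound for regularized adversarial bandits that retains a negative KL term. This term makes errors in the value estimates enter the equilibrium gap only at second order, although the policy is correlated.
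\end{abstract}

\noindent\textbf{Keywords:} Markov Games, KL Regularization, Coarse Correlated Equilibrium, Decentralized Learning

\section{Introduction}

Learning agents are often penalized for moving away from a reference policy, such as a pretrained language model or a model of human play \citep{munos,jacob}. \citet{nayak} showed that this penalty has a statistical benefit in games. In two-player zero-sum matrix and Markov games with a KL penalty of strength $\beta$, they obtain regret of order $\beta^{-1}\log^2T$, where earlier analyses gave $\sqrt T$.

Their method estimates the payoff as a function of both players' actions, solves the estimated game centrally, and samples best responses to the solution. In a tabular game with $A_1$ and $A_2$ actions, its guarantee is $\Ot(H^7(SA_1A_2)^3/(\beta\eps))$ episodes. They leave open the extension to coarse correlated equilibria (CCE) of multi-player games. With $N$ players, a table of joint payoffs has $A^N$ entries per state. This growth is known as the \emph{curse of multiagents}. Without regularization it can be avoided: V-learning finds a CCE in $\Ot(H^5SA/\eps^2)$ episodes by running an adversarial bandit algorithm for each player at each state \citep{jin,song}. A fast rate that brought the curse back would be of little use with many players.

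The two techniques do not combine directly. Fast rates come from a cancellation of first-order errors, which uses the fact that the policy is an exact Gibbs response to an estimated payoff. The output of no-regret learning is a correlated mixture and is not such a response. For this reason \citet{chenzhang}, who study offline regularized games, obtain a fast rate for Nash equilibria (NE) but only the slow rate for CCE. This leads to the following question.
\begin{center}
\emph{Does KL regularization give the fast rate when many players with unrelated objectives\\ learn separately, at a cost that depends only on their individual action sets?}
\end{center}

\subsection{Contributions}

We show that it does. No coverage assumption is needed, and no bound depends on the reference policies.
\begin{itemize}
\item \textbf{Matrix games.} The algorithm $\LEW$ has regularized regret $\Ot(A/\beta)$ with high probability against an adaptive adversary, from bandit feedback (Theorem~\ref{thm:bandit}). In self-play it finds an $\eps$-CCE, or an $\eps$-NE of a zero-sum game, in $\Ot(A/(\beta\eps))$ rounds.
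\item \textbf{Markov games.} The decentralized algorithm $\RVL$ has regret $\Ot(H^4SA/\beta)$ in general-sum games (Theorem~\ref{thm:main}). The number of players enters only through a logarithm. A variant returns Markov policies (Theorem~\ref{thm:markov}). Both results also cover the zero-sum objective of \citet{nayak}, where they improve the tabular case of that paper's bound in each of $H$, $S$ and $A$.
\item \textbf{Lower bound.} Every algorithm needs $\Omega(H^3SA/(\beta\eps))$ episodes (Theorem~\ref{thm:lower}). Up to logarithms, the general-sum bound of Theorem~\ref{thm:main} is therefore optimal in $S$, $A$, $\beta$ and $\eps$, and within one factor of $H$.
\end{itemize}
Table~\ref{tab} compares these bounds with earlier ones. We know of no previous $1/\eps$ rate for learning a CCE of a regularized Markov game without the curse of multiagents. Our results concern finite games with bounded rewards. They do not cover the linear function approximation of \citet{nayak}, and they have higher powers of $\log T$.

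\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Problem & Source & Setting & Markov output & Episodes\\
\midrule
Matrix, $\beta>0$ & \citet{nayak} & zero-sum & -- & $(A_1A_2)^2/(\beta\eps)$\\
 & Corollary~\ref{cor:matrix} & both & -- & $A/(\beta\eps)$\\
\midrule
Markov, $\beta=0$ & \citet{jin,song} & general-sum & no & $H^5SA/\eps^2$\\
 & \citet{cui,wang} & general-sum & yes & $H^6S^2A/\eps^2$\\
\midrule
Markov, $\beta>0$ & \citet{tiapkin} & one player & yes & $H^5S^2A/(\beta\eps)$\\
 & \citet{nayak} & zero-sum & yes & $H^7(SA_1A_2)^3/(\beta\eps)$\\
 & Theorem~\ref{thm:main} & both & no & $H^4S\bar A/(\beta\eps)$\\
 & Theorem~\ref{thm:markov} & both & yes & $H^5S^2\bar A/(\beta\eps)$\\
 & Theorem~\ref{thm:lower} (lower bound) & both & either & $H^3SA/(\beta\eps)$\\
\bottomrule
\end{tabular}
\caption{Tabular sample complexities, without logarithmic factors. ``Both'' means CCE of $N$-player general-sum games, where $\bar A=A$, and NE of two-player zero-sum games, where $\bar A=A+H$. The bounds of \citet{nayak} are evaluated with one-hot features.}
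\label{tab}
\end{table}

\subsection{Related works}

\paragraph{Fast Rates under KL Regularization.}
For a single agent, fast rates were proved by \citet{tiapkin} and logarithmic regret by \citet{zhao}. \citet{ji} determine the regret of stochastic multi-armed bandits up to logarithms. For zero-sum games, \citet{nayak} improve on the $\sqrt T$ regret of \citet{yang}. Offline fast rates for NE appear in \citet{zhangchen} and \citet{chenzhang}. All of these works estimate a fixed payoff or model. A player who cannot see the other players' actions faces payoffs that change over time.

\paragraph{Decentralized Learning in Markov Games.}
Our algorithms use the architecture of V-learning and its certified policies \citep{bai,jin,song}, in the stage-based form of \citet{mao} with the schedule of \citet{zhangzhou}. For Markov policies we use the policy replay of \citet{cui} and \citet{wang}. Bounding the total variance along a trajectory is a standard way to save a factor of $H$ \citep{azar}. Analyses of V-learning bound the equilibrium gap by a sum of confidence widths, which gives the rate $1/\eps^2$. We replace that step by Lemma~\ref{lem:sim}.

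\paragraph{Regularized Online Learning.}
The update in $\LEW$ is composite mirror descent \citep{duchi}, known in games as magnetic mirror descent \citep{sokota}. \citet{cai} use entropy regularization with bandit feedback to obtain last-iterate convergence in zero-sum games. Optimistically biased loss estimates go back to \citet{auer}, and the use of strong convexity to absorb martingale fluctuations to \citet{kakade}. The new parts of Theorem~\ref{thm:bandit} are the estimator, which treats each dyadic range of probabilities separately, and the high-probability rate $\Ot(A/\beta)$ that it yields.

\subsection{Paper organization and Notation}

Section~\ref{sec:matrix} treats matrix games and Section~\ref{sec:markov} treats Markov games. Section~\ref{sec:overview} explains the main ideas. The appendix contains all proofs.

We write $[n]=\{1,\dots,n\}$. There are $N$ players, player $i$ has $A_i$ actions, and $A=\max_iA_i$. Throughout, $\beta\in(0,1]$, the budget of $T$ episodes and the confidence $\delta\in(0,1)$ are given, and
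\[
\iota=\log(10NH^2SAT^4/\delta),\qquad \alpha=\beta/8 .
\]
For matrix games $H=S=1$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\Ot$ hides logarithmic factors. Actions outside the support of a reference policy have infinite penalty and are deleted.

\section{Multi-Player Matrix Games}\label{sec:matrix}

\subsection{Problem Setup}

Player $i$ has a reference distribution $\rho_i$. A joint action $\mathbf a$ gives it a random reward in $[0,1]$ with unknown mean $r_i(\mathbf a)$. For a profile $\mathbf p=(p_1,\dots,p_N)$ of independent mixed actions, let
\[
f_i(\mathbf p)=\E_{\mathbf a\sim\mathbf p}[r_i(\mathbf a)]-\beta\KL(p_i\|\rho_i).
\]
A correlated policy $\pi$ is a distribution over profiles. It is an $\eps$-CCE if
\[
\Gap(\pi):=\max_i\max_u\ \E_{\mathbf p\sim\pi}\big[f_i(u,\mathbf p_{-i})-f_i(\mathbf p)\big]\le\eps .
\]
One could instead penalize each player's marginal distribution, as in \citet{chenzhang}. By convexity this can only reduce each player's gain from deviating, so our upper bounds cover that convention too.

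The zero-sum game has $N=2$, $r_2=1-r_1$ and payoff $f(\mu,\nu)=f_1(\mu,\nu)+\beta\KL(\nu\|\rho_2)$. A pair is an $\eps$-NE if $\DG(\mu,\nu):=\max_uf(u,\nu)-\min_vf(\mu,v)\le\eps$.

\paragraph{Bandit Feedback.}
Each player faces the following problem. There is a filtration $(\mathcal F_t)$. Its mixed action $p_t$ and an unknown loss vector $\ell_t$ with entries in $[0,1]$ are $\mathcal F_{t-1}$-measurable. It draws $a_t\sim p_t$ and observes $l_t\in[0,1]$ with $\E[l_t\mid\mathcal F_{t-1},a_t]=\ell_t(a_t)$. Nothing else is assumed about the losses.

\subsection{Algorithm Development}

Algorithm~\ref{alg:lew} plays the Gibbs response to a weighted average of estimated losses.
\begin{itemize}
\item \emph{Weights.} Round $s$ has weight $s$. The resulting step size is about twice that of the uniform average, which leaves part of the curvature of the penalty unused.
\item \emph{Levels.} The level of an action is its probability rounded up to a power of two. The number $m_t(a)$ is, within a factor of two, the total probability given to $a$ in the rounds at its current level. Observations are ignored while this number is small. Afterwards they are importance weighted and reduced by a confidence width.
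\end{itemize}

\begin{algorithm}[ht]
\caption{Leveled Exponential Weights, $\LEW(\rho,\beta)$}\label{alg:lew}
\begin{algorithmic}[1]
\State $p_1=\rho$.
\For{$t=1,2,\dots$}
\State Draw $a_t\sim p_t$, observe $l_t$, and set $\hat\ell_t(a)=l_t\one\{a_t=a\}/p_t(a)$.
\State Set $q_t(a)=2^{\lceil\log_2p_t(a)\rceil}$ and $m_t(a)=q_t(a)\cdot|\{s\le t:q_s(a)=q_t(a)\}|$.
\State Set $g_t(a)=\one\{m_t(a)>\iota\}\,\hat\ell_t(a)-5\min\{1,\sqrt{\iota/m_t(a)}\}$.
\State Set $p_{t+1}(a)\propto\rho(a)\exp\big(-\frac{2}{\beta t(t+1)}\sum_{s\le t}s\,g_s(a)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:bandit}
Run $\LEW(\rho,\beta)$ with at most $A$ actions. With probability at least $1-4AT^3e^{-\iota}$, for all $n\le T$ and all mixed actions $u$,
\begin{equation}\label{eq:strong}
\sum_{t=1}^n\Big[\ip{\ell_t}{p_t-u}+\beta\KL(p_t\|\rho)-\beta\KL(u\|\rho)\Big]
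\le\frac{CA\iota^3}{\beta}-\frac\beta8\sum_{t=1}^n\KL(u\|p_t).
\end{equation}
\end{theorem}

This bounds the regret of the mixed actions actually played, whatever the opponents do. The negative term is not needed for matrix games, but the results for Markov games depend on it.

\begin{corollary}\label{cor:matrix}
Let each player $i$ run $\LEW(\rho_i,\beta)$ with loss equal to one minus its reward. With probability at least $1-\delta$, the uniform distribution over the $T$ profiles played has $\Gap\le CA\iota^3/(\beta T)$. In the zero-sum game, the two average mixed actions have $\DG\le CA\iota^3/(\beta T)$.
\end{corollary}

\section{Multi-Player Markov Games}\label{sec:markov}

\subsection{Problem Setup}

An episode starts at a state drawn from a fixed distribution and lasts $H$ steps. There are $S$ states. At step $h$, the rewards $r_{i,h}\in[0,1]$ and the next state are drawn from an unknown distribution that depends on $h$, the state and the joint action. Player $i$ has a reference policy $\rho_{i,h}(\cdot|s)$.

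A policy $\pi$ draws a public signal at each step, given the history and the current state. The signal specifies mixed actions $p_{1,h},\dots,p_{N,h}$, from which the players sample independently. The policy is \emph{Markov} if the law of the signal depends only on $(h,s_h)$. The value of player $i$ is
\[
V_i^\pi=\E^\pi\sum_{h=1}^H\Big[r_{i,h}-\beta\KL\big(p_{i,h}\|\rho_{i,h}(\cdot|s_h)\big)+z_{i,h}\Big],
\]
where $z_{i,h}$ is specified below. A deviating player may choose its mixed action at step $h$ from $s_h$ and everything that happened earlier, including earlier signals. It does not see the current signal. Let $V_i^{\dagger,\pi}$ be the best value it can reach. We consider two settings.
\begin{itemize}
\item \emph{General-sum.} Here $z_{i,h}=0$ and $\Gap(\pi)=\max_i(V_i^{\dagger,\pi}-V_i^\pi)$. We put $\bar A=A$.
\item \emph{Zero-sum.} Here $N=2$, $r_{2,h}=1-r_{1,h}$, and $z_{i,h}$ is the penalty paid by the other player at step $h$. Thus $V_1^\pi+V_2^\pi=H$, and $V_1^\pi$ is the objective of \citet{nayak}. The output must be a pair $(\mu,\nu)$ of policies that use independent private signals. Its gap is $\DG(\mu,\nu)=V_1^{\dagger,\nu}+V_2^{\dagger,\mu}-H$. We put $\bar A=A+H$.
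\end{itemize}
During learning, player $i$ observes the states, its own actions, $r_{i,h}$ and $z_{i,h}$. Before each episode the algorithm recommends a policy, and $\mathrm{Regret}(T)$ is the sum of the gaps of the $T$ recommendations. As in \citet{nayak}, these may differ from the policies that collect the data.

\subsection{Algorithm Development}

\paragraph{Blocks.}
A \emph{block} $B$ at $(h,s)$ is a list of $n_B\ge H$ entries. Entry $t$ holds a mixed action $p_{i,t}$ for each player and a \emph{pointer} $\sigma_t$, which maps each state $s'$ to a block at $(h+1,s')$. To execute $B$, draw $t\in[n_B]$ uniformly as the signal, play the mixed actions of that entry, observe $s'$, and continue with $\sigma_t(s')$. A choice of one block at each $(1,s)$ therefore defines a policy. Each player stores only its own mixed actions.

\paragraph{Value estimates.}
Each player gives each block a value $\hV_{i,B}$. Blocks at step $H+1$ are terminal and have value $0$. For a sufficiently large absolute constant $C_0$, let
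\[
c_h=2(H-h+1),\qquad b=C_0H^2\bar A\iota^3/\beta .
\]
A \emph{learned block} is built from $n$ visits to $(h,s)$. Each player starts a new copy of $\LEW(\rho_{i,h}(\cdot|s),\beta/(2H))$. On visit $t$, a pointer $\sigma_t$ to finished blocks is fixed first. Player $i$ then plays the mixed action $p_{i,t}$ of its copy and observes $r_{i,t}$, $z_{i,t}$ and the next state $s_t'$. It computes $y_{i,t}=r_{i,t}+\hV_{i,\sigma_t(s'_t)}$ and gives its copy the loss $1-y_{i,t}/(2H)$. When the block is finished, it sets
\begin{align*}
\hV^0_{i,B}&=\frac1n\sum_{t=1}^n\Big[y_{i,t}-\beta\KL\big(p_{i,t}\|\rho_{i,h}(\cdot|s)\big)+z_{i,t}\Big]+\frac bn,\\
\hV_{i,B}&=\begin{cases}c_h&\text{if }\hV^0_{i,B}>c_h+\alpha,\\ \max\{\hV^0_{i,B},0\}&\text{otherwise.}\end{cases}
\end{align*}
In the first case we say that player $i$ \emph{flags} the block. A \emph{default block} has $H$ identical entries in which everyone plays the reference policy. It is flagged by all players and has value $c_h$. Since $0\le\hV_{i,B}\le c_h+\alpha$, we always have $y_{i,t}\in[0,2H]$.

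\paragraph{Zero-sum output.}
In the zero-sum setting, a block policy is turned into a pair of independent policies, the \emph{guarded pair}. Each player executes the blocks with its own private signals. In a block flagged by its \emph{opponent}, it still draws an entry and follows the pointer, but it plays its reference policy. Each player can compute the opponent's flags, because its observations determine both rewards and both penalties.

\paragraph{The two algorithms.}
Algorithm~\ref{alg:rvl} builds blocks at all states in parallel. Its schedule and pointers depend only on the visited states, so learning needs no communication or shared randomness. Algorithm~\ref{alg:replay} builds one block per state in each round, so its policies are Markov. It uses shared randomness to replay earlier policies. Neither algorithm solves a stage game.

\begin{algorithm}[ht]
\caption{Regularized V-Learning, $\RVL$}\label{alg:rvl}
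\begin{algorithmic}[1]
\State Let $n_1=H$ and $n_{j+1}=n_j+\lfloor n_j/H\rfloor$.
\State At each $(h,s)$, let the \emph{current} block be a default block pointing to the initial blocks of step $h+1$, and open a learned block.
\For{episode $k=1,\dots,T$}
\State Let $B_h^k(s)$ be the current blocks. Recommend the policy given by $B_1^k(\cdot)$, or its guarded pair.
\For{$h=1,\dots,H$}
\State Add a visit to the open block at $(h,s_h^k)$, with pointer $B_{h+1}^k(\cdot)$.
\State If it is the $j$-th learned block there and has $n_j$ entries, finish it, make it current, and open another.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\RVL$ with policy replay}\label{alg:replay}
\begin{algorithmic}[1]
\State Let $J=\lceil2SH\iota\rceil$ and $m=\lfloor T/(HJ^2)\rfloor$. If $m=0$, return the reference policies.
\For{round $j=1,\dots,J$}
\For{$h=H,\dots,1$}
\State Open a learned block at every $(h,s)$. All pointers lead to the round-$j$ blocks of step $h+1$.
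\State For each $l<j$, run $m$ episodes that follow $\pi^l$ before step $h$ and add a visit at step $h$.
\State Finish the blocks that have at least $H$ entries. Replace the others by default blocks.
\EndFor
\State Let $\pi^j$ be the resulting policy. Run it $m$ times and let $\widehat\Gamma^j$ be the average of $\sum_h1/n_{B_h}$, where $B_1,\dots,B_H$ are the blocks visited.
\EndFor
\State Return the $\pi^j$ with the smallest $\widehat\Gamma^j$, or its guarded pair.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
In both settings and for all reference policies, with probability at least $1-\delta$, Algorithm~\ref{alg:rvl} satisfies
\[
\mathrm{Regret}(T)\le\frac{CH^4S\bar A\,\iota^4}{\beta}.
\]
\end{theorem}

The gap of the uniform mixture of the recommendations is at most $\mathrm{Regret}(T)/T$, since revealing the chosen index can only help a deviator. In the zero-sum setting each player draws its own index. Thus $\Ot(H^4S\bar A/(\beta\eps))$ episodes suffice for an $\eps$-CCE or $\eps$-NE.

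\begin{theorem}\label{thm:markov}
In both settings and for all reference policies, Algorithm~\ref{alg:replay} uses at most $T$ episodes and its output is Markov. With probability at least $1-\delta$, the gap of the output is at most $CH^5S^2\bar A\,\iota^6/(\beta T)$.
\end{theorem}

In the zero-sum setting one may replace each player's random mixed action at $(h,s)$ by its mean. This preserves the rewards and transitions and, by convexity, does not raise the payment to the opponent. So Theorem~\ref{thm:markov} gives an $\eps$-NE in exactly the sense of \citet{nayak}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $A\ge2$ and $\eps\le c\beta$, and let $S\ge4$ if $H\ge3$. In either setting, suppose that an algorithm uses $T$ episodes and, in every game with uniform reference policies, returns an output of gap at most $\eps$ with probability at least $3/4$. Then $T\ge cH^3SA/(\beta\eps)$. The algorithm may be centralized and its output need not be Markov.
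\end{theorem}

\paragraph{Reduction to the Unregularized and Single-agent Settings.}
Take uniform references and $\beta=\eps/(2H\log(2A))$, where $\eps\le H$. The total penalty of any policy lies in $[0,\eps/2]$, so a regularized $\eps/2$-CCE is an unregularized $\eps$-CCE. Theorems~\ref{thm:main} and~\ref{thm:markov} then give $\Ot(H^5SA/\eps^2)$ and $\Ot(H^6S^2A/\eps^2)$. These are the unregularized bounds in Table~\ref{tab}, so both are special cases of ours. With $N=1$, Theorem~\ref{thm:main} improves the bound of \citet{tiapkin} by a factor of $HS$, with a non-Markov output.

\section{Proof Overview and Mechanisms}\label{sec:overview}

\subsection{Matrix Games}

Mirror descent gives \eqref{eq:strong} for the estimates $g_t$, with $\beta/4$ in place of $\beta/8$. The difficulty is the error $\sum_t\ip{g_t-\ell_t}{u-p_t}$. Its variance is of order $\sum_t\chi^2(u\|p_t)$, which can be far larger than the available term $\sum_t\KL(u\|p_t)$. The two divergences differ on actions with $u(a)\gg p_t(a)$.

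Levels remove this case. Over the rounds in which $p_t(a)\in(q/2,q]$, the estimates of $a$ are optimistic in total. Raising $u(a)$ above $q$ then only lowers the error from those rounds. We may therefore assume $u(a)\le q$, where the two divergences are comparable, and each pair of an action and a level costs $\Ot(1/\beta)$.

\subsection{Markov Games}

\paragraph{Cancellation for a correlated policy.}
Ignore the clipping of values for now. Along an execution of the blocks, let $U=\sum_h1/n_{B_h}$. Let $R$ be the regret bound of one block, and let $X$ be the sum of the Bellman errors of $\hV$, less $RU$. The value of the policy is then $\hV-\E X-R\,\E U$.

A deviator changes the law of the trajectory from $P$ to some $P'$. The negative terms in \eqref{eq:strong} add up to $\alpha\KL(P'\|P)$, so its value is at most
\[
\hV-\E_{P'}X-\alpha\KL(P'\|P)\le\hV+\alpha\log\E_Pe^{-X/\alpha}.
\]
Its gain is therefore at most
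\[
R\,\E U+\E\,\phi(X),\qquad\text{where}\quad\phi(x)=\alpha(e^{-x/\alpha}-1)+x .
\]
The function $\phi$ is quadratic near zero, so errors of order $n^{-1/2}$ cost order $1/(\beta n)$. Both expectations are under the policy itself, so no best responses need to be sampled.

\paragraph{The bonus.}
The bonus $b/n$ has no square-root term and need not make $\hV$ optimistic. It only has to keep $X$ above roughly $-\alpha$, below which $\phi$ grows exponentially.

\paragraph{Clipping and unbounded values.}
Clipping interrupts the cancellation. We show that its only effect is to cut the trajectory into intervals, each charged $\phi$ of its own error. In the zero-sum setting a best response can earn much more than $H$ from the opponent's penalties, as \citet{nayak} point out. The guarded pair stops these payments at the blocks where the estimate was clipped from above.

\section{Conclusion}

The fast rate under KL regularization extends to general-sum games with many players who learn separately, at a cost linear in the number of states and in the largest individual action set. Three questions remain. The first is the exact power of $H$, which lies between three and four in the general-sum setting. The second is whether the additional factor $S$ for Markov policies is necessary. The third is function approximation: Lemma~\ref{lem:sim} does not depend on the number of states, but the estimator in $\LEW$ is tabular.

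\begin{thebibliography}{99}\small
\bibitem[Auer et al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Azar et al.(2017)]{azar} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Bai et al.(2020)]{bai} Y.~Bai, C.~Jin, and T.~Yu. Near-optimal reinforcement learning with self-play. \emph{NeurIPS}, 2020.
\bibitem[Cai et al.(2023)]{cai} Y.~Cai, H.~Luo, C.-Y. Wei, and W.~Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. arXiv:2303.02738, 2023.
\bibitem[Chen and Zhang(2026)]{chenzhang} C.~Chen and Y.~Zhang. Pessimism-free offline learning in general-sum games via KL regularization. arXiv:2605.00264, 2026.
\bibitem[Cui et al.(2023)]{cui} Q.~Cui, K.~Zhang, and S.~S. Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. \emph{COLT}, 2023.
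\bibitem[Duchi et al.(2010)]{duchi} J.~Duchi, S.~Shalev-Shwartz, Y.~Singer, and A.~Tewari. Composite objective mirror descent. \emph{COLT}, 2010.
\bibitem[Jacob et al.(2022)]{jacob} A.~P. Jacob et al. Modeling strong and human-like gameplay with KL-regularized search. \emph{ICML}, 2022.
\bibitem[Ji et al.(2026)]{ji} K.~Ji, Q.~Zhao, H.~Zhao, Q.~Di, and Q.~Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.
\bibitem[Jin et al.(2021)]{jin} C.~Jin, Q.~Liu, Y.~Wang, and T.~Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
\bibitem[Kakade and Tewari(2008)]{kakade} S.~Kakade and A.~Tewari. On the generalization ability of online strongly convex programming algorithms. \emph{NeurIPS}, 2008.
\bibitem[Mao et al.(2022)]{mao} W.~Mao, L.~Yang, K.~Zhang, and T.~Ba\c{s}ar. On improving model-free algorithms for decentralized multi-agent reinforcement learning. \emph{ICML}, 2022.
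\bibitem[Munos et al.(2024)]{munos} R.~Munos et al. Nash learning from human feedback. \emph{ICML}, 2024.
\bibitem[Nayak et al.(2025)]{nayak} A.~Nayak, T.~Yang, O.~Ya\u{g}an, G.~Joshi, and Y.~Chi. Achieving logarithmic regret in KL-regularized zero-sum Markov games. arXiv preprint, October 2025.
\bibitem[Sokota et al.(2023)]{sokota} S.~Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. \emph{ICLR}, 2023.
\bibitem[Song et al.(2022)]{song} Z.~Song, S.~Mei, and Y.~Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? \emph{ICLR}, 2022.
\bibitem[Tiapkin et al.(2023)]{tiapkin} D.~Tiapkin et al. Fast rates for maximum entropy exploration. \emph{ICML}, 2023.
\bibitem[Wang et al.(2023)]{wang} Y.~Wang, Q.~Liu, Y.~Bai, and C.~Jin. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. \emph{COLT}, 2023.
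\bibitem[Yang et al.(2025)]{yang} T.~Yang, B.~Dai, L.~Xiao, and Y.~Chi. Incentivize without bonus: Provably efficient model-based online multi-agent RL for Markov games. arXiv:2502.09780, 2025.
\bibitem[Zhang et al.(2026)]{zhangchen} Y.~Zhang, C.~Chen, and N.~Jiang. Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738, 2026.
\bibitem[Zhang et al.(2020)]{zhangzhou} Z.~Zhang, Y.~Zhou, and X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020.
\bibitem[Zhao et al.(2025)]{zhao} H.~Zhao, C.~Ye, W.~Xiong, Q.~Gu, and T.~Zhang. Logarithmic regret for online KL-regularized reinforcement learning. \emph{ICML}, 2025.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Useful Lemmas}

Both lemmas are standard. The first follows by expanding the logarithms.

\begin{lemma}[Gibbs identity]\label{lem:gibbs}
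Let $u\ll p$ be distributions on a finite set, let $f$ be a function on that set, let $\lambda>0$, and let $p_f\propto pe^{f/\lambda}$. Then
\[
\E_uf-\lambda\KL(u\|p)=\lambda\log\E_pe^{f/\lambda}-\lambda\KL(u\|p_f).
\]
\end{lemma}

\begin{lemma}[Freedman's inequality]\label{lem:freed}
Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le G$, and let $\Sigma_n=\sum_{t\le n}\E[X_t^2\mid\mathcal F_{t-1}]$. With probability at least $1-Te^{-\iota}$,
\[
\sum_{t\le n}X_t\le2\sqrt{\iota\Sigma_n}+G\iota\qquad\text{for all }n\le T.
\]
\end{lemma}

\begin{proof}
For $0<\lambda\le1/G$, the process $\exp(\lambda\sum_{t\le n}X_t-\lambda^2\Sigma_n)$ is a supermartingale, since $e^x\le1+x+x^2$ for $|x|\le1$. By Ville's inequality, $\sum_{t\le n}X_t\le\lambda\Sigma_n+\iota/\lambda$ for all $n$, except with probability $e^{-\iota}$. Take a union bound over $\lambda=1/(Gj)$ for $j\in[T]$, and choose $j=\max\{1,\lceil\sqrt{\Sigma_n/\iota}/G\rceil\}$.
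\end{proof}

\section{Matrix Game Proofs}

\subsection{Proof of Theorem~\ref{thm:bandit}}

We use $\iota\ge1+\log T\ge\sum_{t\le T}1/t$.

\paragraph{Step 1: Regret for the estimated losses.}
Let $\lambda_t=\beta(t-1)/2$. The update satisfies
\[
(\beta+\lambda_t)\log p_{t+1}=\beta\log\rho+\lambda_t\log p_t-g_t+\text{constant}.
\]
Take the inner product with $u-p_{t+1}$ and use $\beta+\lambda_t=\lambda_{t+1}+\beta/2$. This gives
\begin{multline*}
\ip{g_t}{p_t-u}+\beta\KL(p_{t+1}\|\rho)-\beta\KL(u\|\rho)+\tfrac\beta2\KL(u\|p_{t+1})\\
=\Delta_t+\lambda_t\KL(u\|p_t)-\lambda_{t+1}\KL(u\|p_{t+1}),
\end{multline*}
where $\Delta_t=\ip{g_t}{p_t-p_{t+1}}-\lambda_t\KL(p_{t+1}\|p_t)$. Since $m_1(a)\le1$, we have $g_1\equiv-5$, $p_2=p_1=\rho$ and $\Delta_1=0$. Hence
\[
\sum_{t\le n}\KL(p_t\|\rho)\le\sum_{t\le n}\KL(p_{t+1}\|\rho),\qquad
\sum_{t\le n}\KL(u\|p_t)\le2\sum_{t\le n}\KL(u\|p_{t+1}).
\]
Summing over $t$ and using $\lambda_1=0$, we obtain
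\begin{equation}\label{eq:md}
\sum_{t\le n}\Big[\ip{g_t}{p_t-u}+\beta\KL(p_t\|\rho)-\beta\KL(u\|\rho)+\tfrac\beta4\KL(u\|p_t)\Big]\le\sum_{t=2}^n\Delta_t .
\end{equation}

\paragraph{Step 2: Bounding $\Delta_t$.}
Replacing $g_t$ by $g_t+5\ge0$ does not change $\Delta_t$. Apply Lemma~\ref{lem:gibbs}, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\lambda_t\ge\beta t/4$ for $t\ge2$. They give
\[
\Delta_t\le\frac1{2\lambda_t}\sum_ap_t(a)(g_t(a)+5)^2\le\frac2\beta\Big(\frac{50}t+2X_t\Big),
\qquad X_t=\frac{\one\{m_t(a_t)>\iota\}}{t\,p_t(a_t)} .
\]
Since $m_t(a)\le2tp_t(a)$, we have $0\le X_t\le2/\iota$. Also $\E[X_t\mid\mathcal F_{t-1}]\le A/t$. The conditional means thus sum to at most $A\iota$ and the conditional variances to at most $2A$. By Lemma~\ref{lem:freed}, $\sum_{t\le T}X_t\le CA\iota$. So the right side of \eqref{eq:md} is at most $CA\iota/\beta$.

\paragraph{Step 3: The estimation error.}
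Let $d(x,p)=x\log(x/p)-x+p\ge0$, so that $\KL(u\|p_t)=\sum_ad(u(a),p_t(a))$. Fix an action $a$ and drop it from the notation. We show that for all $n\le T$ and $x\in[0,1]$,
\begin{equation}\label{eq:coord}
\sum_{t\le n}\Big[(x-p_t)(g_t-\ell_t)-\tfrac\beta8d(x,p_t)\Big]\le C\iota^3/\beta .
\end{equation}
Write $g_t-\ell_t=\zeta_t-\gamma_t$, where $\zeta_t=\one\{m_t>\iota\}(\hat\ell_t-\ell_t)$. As $m_t$ is predictable, $\zeta_t$ is a martingale difference. Moreover,
\[
|\zeta_t|\le\frac2{q_t},\qquad \E[\zeta_t^2\mid\mathcal F_{t-1}]\le\frac2{q_t},\qquad
5\le\frac{\gamma_t}{\min\{1,\sqrt{\iota/m_t}\}}\le6 .
\]
In a round with $q_t\le1/T$ we have $m_t\le1$ and $\zeta_t=0$, so the summand in \eqref{eq:coord} is at most $6p_t\le6/T$. These rounds contribute at most $6$ in total.

There are at most $1+\log_2T$ other levels. Fix one of them, $q$. Let $I=\{t\le n:q_t=q\}$, and let $F(x)$ be the part of \eqref{eq:coord} indexed by $I$. The event $q_t=q$ is predictable, so Lemma~\ref{lem:freed} applies to sums over $I$.

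We first claim that $\sum_I(g_t-\ell_t)\le0$. If $q|I|\le\iota$, this holds because $\zeta_t=0$ on $I$. Otherwise Lemma~\ref{lem:freed} gives
\[
\sum_I\zeta_t\le2\sqrt{2\iota|I|/q}+2\iota/q\le5\sqrt{\iota|I|/q}\le\sum_I\gamma_t ,
\]
where the last step uses $m_t\le q|I|$. This proves the claim. Since $d(x,p_t)$ increases in $x$ for $x\ge q\ge p_t$, the function $F$ is nonincreasing on $[q,1]$. It thus suffices to consider $x\in[0,q]$.

On this interval $\partial_x^2d\ge1/q$. So $\sum_Id(x,p_t)\ge D(x)/2$, where $D(x)=\sum_I(x-p_t)^2/q$. The martingale differences $(x-p_t)\zeta_t$ are bounded by $2$, and their conditional variances sum to at most $2D(x)$. Apply Lemma~\ref{lem:freed} at each $x\in\{0,q/T,\dots,q\}$. Rounding a general $x$ to this grid changes the martingale by at most $2$ and $\sqrt{D(x)}$ by at most $1$. Hence
\[
\sum_I(x-p_t)\zeta_t\le C\sqrt{\iota D(x)}+C\iota\qquad\text{for all }x\in[0,q].
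\]
The $j$-th round of $I$ has $m_t=qj$, so $q\sum_I\gamma_t^2\le36\iota\sum_{j\le T}1/j\le36\iota^2$. By Cauchy--Schwarz, $\sum_I|x-p_t|\gamma_t\le6\iota\sqrt{D(x)}$. Therefore
\[
F(x)\le C\iota\sqrt{D(x)}+C\iota-\tfrac\beta{16}D(x)\le C\iota^2/\beta .
\]
Summing over the levels proves \eqref{eq:coord}.

\paragraph{Step 4: Finishing up.}
Sum \eqref{eq:coord} over $a$ with $x=u(a)$, and add the result to \eqref{eq:md}. This gives \eqref{eq:strong}. Lemma~\ref{lem:freed} was used at most $1+A(1+\log_2T)(T+2)\le4AT^2$ times, and each use covers all $n\le T$. \qed

\subsection{Proof of Corollary~\ref{cor:matrix}}

Apply Theorem~\ref{thm:bandit} to each player with $\ell_t(a)=1-\E_{\mathbf a_{-i}\sim\mathbf p_{-i,t}}r_i(a,\mathbf a_{-i})$, and take a union bound. The left side of \eqref{eq:strong} is $\sum_t[f_i(u,\mathbf p_{-i,t})-f_i(\mathbf p_t)]$, which proves the first claim. In the zero-sum game, $f$ is concave in $\mu$ and convex in $\nu$. So the averages satisfy
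\[
f(u,\bar\nu)-f(\bar\mu,v)\le\frac1T\sum_t\big[f(u,\nu_t)-f(\mu_t,\nu_t)\big]+\frac1T\sum_t\big[f(\mu_t,\nu_t)-f(\mu_t,v)\big].
\]
The two sums are the regrets of the two players. \qed

\section{Markov Game Proofs}

\paragraph{Notation and Convention.}
Fix a player $i$ and drop its index. For a block $B$ at $(h,s)$, write $n=n_B$ and $\rho=\rho_{i,h}(\cdot|s)$. Let $\E_B$ be the expectation over one step of executing $B$ in the true game, and let $B'$ be the next block. Let $\E_{t,u}$ be the same expectation given entry $t$, when the player uses $u$ in place of $p_t$. The blocks and their values are held fixed in these expectations.

Let $V_B$ be the true value of executing $B$, without guarding. Let $R=CH^2A\iota^3/\beta\ge2H^2$ be $2H$ times the first term on the right of \eqref{eq:strong} at parameter $\beta/(2H)$. We take $C_0$ large enough that $b\ge4R$. Define
\begin{gather*}
\tV_B=\E_B\big[r+\hV_{B'}-\beta\KL(p_t\|\rho)+z_t\big],\qquad v_B=\Var_B(\hV_{B'}),\\
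\xi_B=\hV_B^0-\tV_B-\frac bn,\qquad e_B=\xi_B+\frac{b-R}n .
\end{gather*}
For a default block we define $\hV_B^0=\tV_B+b/H$. Then $\xi_B=0$ and $\hV^0_B\ge8H>c_h+\alpha$, which agrees with the block being flagged.

Define $\oV$ by backward recursion, with $\oV=0$ at terminal blocks:
\[
\oV_B^0=\max_u\Big\{\frac1n\sum_t\big(\E_{t,u}[r+\oV_{B'}]+z_t\big)-\beta\KL(u\|\rho)\Big\},\qquad
\oV_B=\begin{cases}c_h&\text{if $i$ flags $B$,}\\ \oV^0_B&\text{otherwise.}\end{cases}
\]
Taking $u=\rho$ shows that $\oV_B\ge0$. Finally, let
\[
\Gamma_B=\frac1{n_B}+\E_B\Gamma_{B'},
\]
with $\Gamma=0$ at terminal blocks. All sizes are at least $H$, so $\Gamma_B\in[0,1]$.

\subsection{Supporting Lemmas}

The statements below hold for both algorithms. The four lemmas are proved in Appendix~\ref{app:support}.

\begin{lemma}[Concentration]\label{lem:conc}
There is an event $\mathcal E$ of probability at least $1-0.6\delta$ on which, for all players, all default or finished blocks, and all $u$,
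\begin{align}
\frac1n\sum_t\Big(\E_{t,u}[r+\hV_{B'}]+z_t+\alpha\KL(u\|p_t)\Big)-\beta\KL(u\|\rho)&\le\tV_B+\frac Rn,\label{eq:G1}\\
|\xi_B|&\le3\sqrt{\frac{\iota(1+v_B)}n}+\frac{2H\iota}n.\label{eq:G2}
\end{align}
\end{lemma}

From now on we fix a realization of the blocks in $\mathcal E$. Let $B_1,\dots,B_H$ be the blocks visited in an execution started at a block $B_1$ of step $1$. For an interval $I\subseteq[H]$, let $U_I=\sum_{h\in I}1/n_{B_h}$. Put $U=U_{[H]}$, so that $\E U=\Gamma_{B_1}$. Recall the convex function $\phi(x)=\alpha(e^{-x/\alpha}-1)+x\ge0$.

\begin{lemma}[Second-order simulation lemma]\label{lem:sim}
There is a partition $\mathcal P$ of $[H]$ into intervals, depending on the execution, such that
\[
\oV_{B_1}-V_{B_1}\le\E\Big[RU+\sum_{I\in\mathcal P}\phi\Big(\sum_{h\in I}e_{B_h}\Big)\Big].
\]
\end{lemma}

\begin{lemma}[Noise along an execution]\label{lem:noise}
There is a random variable $Z\ge0$ with $\E e^Z\le3H^2$ such that, for every interval $I$,
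\[
\sum_{h\in I}|\xi_{B_h}|\le\sqrt{\alpha bU_I(1+Z)/\iota}+bU_I/4 .
\]
\end{lemma}

\begin{lemma}[Best responses]\label{lem:br}
In the general-sum setting, the best-response value from $B$ is at most $\oV_B$. In the zero-sum setting the same holds against the opponent's guarded policy.
\end{lemma}

\begin{proposition}\label{prop:gap}
On $\mathcal E$, the policy defined by any choice of blocks $B_1(\cdot)$ at step $1$, or its guarded pair, has gap at most $86\,b\,\E_{s_1}\Gamma_{B_1(s_1)}$.
\end{proposition}

\begin{proof}
Fix $B_1$ and an interval $I$. Put $\theta=(1+Z)/\iota$, $w=\sqrt{\theta\alpha bU_I}$ and $X=\sum_{h\in I}e_{B_h}$. Lemma~\ref{lem:noise} and $R\le b/4$ give
\[
bU_I/2-w\le X\le2bU_I+w .
\]
Suppose $X\ge0$. On $[0,\infty)$ the function $\phi$ is increasing, $1$-Lipschitz and at most $x^2/(2\alpha)$. So
\[
\phi(X)\le2bU_I+w^2/(2\alpha)=(2+\theta/2)\,bU_I .
\]
Suppose $X<0$. Then $|X|\le w$, and also $|X|\le\theta\alpha/2$ because $w\le bU_I/2+\theta\alpha/2$. So
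\[
\phi(X)\le\frac{X^2}{2\alpha}e^{|X|/\alpha}\le\frac\theta2e^{\theta/2}\,bU_I .
\]
In both cases $\phi(X)\le2e^\theta bU_I$. By Lemma~\ref{lem:sim},
\[
\oV_{B_1}-V_{B_1}\le R\,\Gamma_{B_1}+2b\,\E[Ue^\theta].
\]
Recall that $\iota\ge2$. If $Z\le2\iota$ then $\theta\le3$. Otherwise $\theta\le(1+Z)/2\le1/2+Z-\iota$. All block sizes lie between $H$ and $\max\{H,T\}$, so $1/T\le U\le1$. Hence
\[
\E[Ue^\theta]\le e^3\Gamma_{B_1}+5H^2e^{-\iota}\le(e^3+1)\Gamma_{B_1},
\]
and $\oV_{B_1}-V_{B_1}\le43\,b\,\Gamma_{B_1}$ for every player. In the general-sum setting, Lemma~\ref{lem:br} finishes the proof. In the zero-sum setting, add the bounds of the two players, use Lemma~\ref{lem:br}, and note that their values $V_{B_1}$ sum to $H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $G_h^k=\Gamma_{B_h^k(s_h^k)}$. Let $\bar G_h^k$ be its conditional expectation just before the actions of step $h-1$ in episode $k$ are drawn. For $h=1$, condition on the history before the episode. Put $G_h=\sum_kG_h^k$ and $\bar G_h=\sum_k\bar G_h^k$, with $\bar G_{H+1}=0$. By Proposition~\ref{prop:gap}, $\mathrm{Regret}(T)\le86\,b\,\bar G_1$ on $\mathcal E$.

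A finished block never changes, so the function $s\mapsto\Gamma_{B_h^k(s)}\in[0,1]$ is determined before episode $k$. By Lemma~\ref{lem:freed}, except with probability $HTe^{-\iota}\le0.1\delta$, all $h$ satisfy
\[
\bar G_h-G_h\le2\sqrt{\iota\bar G_h}+\iota\le\frac{\bar G_h}{H+1}+(H+2)\iota .
\]
Thus $\bar G_h\le(1+1/H)G_h+6H\iota$.

We now group the terms of $G_h$ by block. The default block at $(h,s)$ is current for at most $H$ visits. A learned block $B$ is current for at most $(1+1/H)n_B$ visits, and
\[
n_B\Gamma_B=1+\sum_{k}\bar G_{h+1}^k ,
\]
where the sum is over the episodes that supplied its entries. Each episode supplies one entry at step $h$. Since $n_{j+1}\ge(1+1/(2H))n_j$, each state has at most $1+3H\log T\le4H\iota$ finished learned blocks at step $h$. Therefore
\[
G_h\le SH+(1+1/H)(4SH\iota+\bar G_{h+1}).
\]
The two bounds give $\bar G_h\le(1+1/H)^2\bar G_{h+1}+CSH\iota$, and so $\bar G_1\le CSH^2\iota$. Substituting the value of $b$ proves the theorem. \qed

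\subsection{Proof of Theorem~\ref{thm:markov}}

If $m=0$, the claimed bound exceeds $H$, while the reference policies have gap at most $H$. Assume $m\ge1$. Round $j$ uses $(j-1)Hm+m\le jHm$ episodes, so the total is at most $HJ^2m\le T$. Each round has one block at each $(h,s)$ and all its pointers lead to these blocks, so $\pi^j$ and its guarded pair are Markov.

Let $d_h^j(s)$ be the probability that $\pi^j$ visits $(h,s)$, and let $n_h^j(s)$ be the size of its block there. Define
\[
\Gamma^j=\sum_{h,s}\frac{d_h^j(s)}{n_h^j(s)},\qquad x_h^j(s)=1+m\sum_{l<j}d_h^l(s).
\]
By Proposition~\ref{prop:gap}, the gap in round $j$ is at most $86\,b\,\Gamma^j$.

The number of visits added at $(h,s)$ in round $j$ is a sum of indicators whose conditional means total $x_h^j(s)-1$. By Lemma~\ref{lem:freed} it is at least $(x_h^j(s)-1)/2-3\iota$. The size $n_h^j(s)$ is at least this number and at least $1$, so $x_h^j(s)\le9\iota\,n_h^j(s)$. Consequently
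\[
\Gamma^j\le\frac{9\iota}m\,L_j,\qquad L_j:=\sum_{h,s}\Big(\frac{x_h^{j+1}(s)}{x_h^j(s)}-1\Big).
\]
The terms of $L_j$ are nonnegative, so
\[
\prod_{j\le J}(1+L_j)\le\prod_{h,s}x_h^{J+1}(s)\le(1+T)^{SH}\le2^J .
\]
Some round therefore has $L_j\le1$ and $\Gamma^j\le9\iota/m$.

The estimate $\widehat\Gamma^j$ averages $m$ variables in $[0,1]$ with conditional mean $\Gamma^j$. By Lemma~\ref{lem:freed}, $|\widehat\Gamma^j-\Gamma^j|\le\Gamma^j/2+3\iota/m$. So the selected round has $\Gamma^j\le39\iota/m$. As $m\ge T/(2HJ^2)$, its gap is at most $CbH^3S^2\iota^3/T$, which is the claimed bound. We used Lemma~\ref{lem:freed} at most $JHS+2J\le3HST$ times, which adds at most $0.3\delta$ to the failure probability. \qed

\subsection{Proofs of Supporting Lemmas}\label{app:support}

In this subsection the constants $C$ do not depend on $C_0$.

\subsubsection{Proof of Lemma~\ref{lem:conc}}

For a default block, $p_t=\rho$ and $\xi_B=0$. Then \eqref{eq:G1} follows from $\alpha\le\beta$, $r+\hV_{B'}\in[0,2H]$ and $R/H\ge2H$.

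Index the copies of $\LEW$ by player, step, state and order of creation. There are at most $NHST$ indices. For one copy, let $\mathcal F_{t-1}$ be the entire history just before the actions of its $t$-th visit. If it receives fewer than $T$ visits, continue it with zero losses. The pointer $\sigma_t$, the values it points to and all players' mixed actions are $\mathcal F_{t-1}$-measurable. So Theorem~\ref{thm:bandit} applies with parameter $\beta/(2H)$ and
\[
\ip{\ell_t}{u}=1-\E_{t,u}[r+\hV_{B'}]/(2H).
\]
Multiplying \eqref{eq:strong} by $2H/n$ gives \eqref{eq:G1}.

Next, $n\xi_B=\sum_{t\le n}(y_t-\E[y_t\mid\mathcal F_{t-1}])$. These differences are bounded by $2H$ and have conditional variance at most $2+2\Var(\hV_{B'}\mid t)$. By the law of total variance, these bounds sum to at most $2n(1+v_B)$. Lemma~\ref{lem:freed}, applied with both signs, gives \eqref{eq:G2}. Both bounds hold for all $n\le T$ at once, so the block size may be random. The total failure probability is at most $NHST(4AT^3+2T)e^{-\iota}\le0.6\delta$. \qed

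\subsubsection{Proof of Lemma~\ref{lem:sim}}

Let $W_B=\oV_B-\hV_B$ and $W_B^0=\oV_B^0-\hV_B^0$.

\paragraph{Step 1: Two recursions.}
Compare the law of the entry, joint action and next state when the player uses $u$ with their law under $B$. The KL divergence between them is $\frac1n\sum_t\KL(u\|p_t)$. By Lemma~\ref{lem:gibbs},
\[
\frac1n\sum_t\Big(\E_{t,u}W_{B'}-\alpha\KL(u\|p_t)\Big)\le\alpha\log\E_Be^{W_{B'}/\alpha}.
\]
Add this to \eqref{eq:G1}, maximize over $u$, and use $\hV_B^0=\tV_B+R/n+e_B$. The result is
\begin{equation}\label{eq:W}
W_B^0\le-e_B+\alpha\log\E_Be^{W_{B'}/\alpha}.
\end{equation}
The Bellman equation for $V$ gives $\tV_B-V_B=\E_B[\hV_{B'}-V_{B'}]$, and so
\begin{equation}\label{eq:D}
\hV_B^0-V_B=e_B+R/n+\E_B[\hV_{B'}-V_{B'}].
\end{equation}
For $x\in\mathbb R$, define the potential
\[
\Psi_B(x)=\oV_B-V_B+\phi(x-W_B)=\alpha\big(e^{(W_B-x)/\alpha}-1\big)+x+\hV_B-V_B .
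\]
Define $\Psi_B^0$ in the same way from $\oV_B^0$, $\hV_B^0$ and $W_B^0$. Inserting \eqref{eq:W} and \eqref{eq:D} in the second expression gives
\begin{equation}\label{eq:step}
\Psi_B^0(x)\le R/n+\E_B\Psi_{B'}(x+e_B).
\end{equation}

\paragraph{Step 2: The effect of clipping.}
We claim that
\begin{equation}\label{eq:clip}
\Psi_B(x)\le\max\big\{\Psi_B^0(x),\ \phi(x)+\Psi_B^0(0)\big\}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $0\le\hV_B^0\le c_h+\alpha$, then $\Psi_B=\Psi_B^0$.
\item If $B$ is flagged, then $W_B=0$ and $\Psi_B(x)=c_h-V_B+\phi(x)$. On the other hand, $\Psi_B^0(0)\ge-\alpha+\hV_B^0-V_B>c_h-V_B$.
\item If $\hV_B^0<0$, then $\oV_B=\oV_B^0\ge0$ and $0\le W_B\le W_B^0$. By convexity, $\phi(x-W_B)\le\max\{\phi(x-W_B^0),\phi(x)\}$. The claim follows because $\oV_B-V_B\le\Psi_B^0(0)$.
\end{itemize}

\paragraph{Step 3: The partition.}
Define $x_h$ along the execution, starting from $x_1=0$. If $\Psi_{B_h}(x_h)\le\Psi^0_{B_h}(x_h)$, set $x_{h+1}=x_h+e_{B_h}$. Otherwise call $h$ a \emph{cut} and set $x_{h+1}=e_{B_h}$. By \eqref{eq:step} and \eqref{eq:clip},
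\[
\Psi_{B_h}(x_h)\le\frac R{n_{B_h}}+\one\{h\text{ is a cut}\}\,\phi(x_h)+\E_{B_h}\Psi_{B_{h+1}}(x_{h+1}).
\]
Let $\mathcal P$ be the partition whose intervals start at $1$ and at the cuts. At a cut $h>1$, and at $h=H+1$, the number $x_h$ is the sum of the errors $e$ over the interval just completed. A cut at $h=1$ costs $\phi(0)=0$. Finally, $\Psi=\phi$ at terminal blocks and $\oV_{B_1}-V_{B_1}\le\Psi_{B_1}(0)$. Taking expectations and summing over $h$ proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:noise}}

Write $\Xi_I=\sum_{h\in I}|\xi_{B_h}|$ and $v_h=v_{B_h}$. All estimates lie in $[0,M]$, where $M=3H$. By \eqref{eq:G2} and Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Xi_I\le3\Big(\iota U_I\sum_{h\in I}(1+v_h)\Big)^{1/2}+2H\iota U_I .
\end{equation}

\paragraph{Zero-sum setting.}
We have $\sum_I(1+v_h)\le10H^3$, $\alpha b\ge C_0H^3\iota^3/8$ and $b\ge C_0H\iota$. So for large $C_0$ the lemma holds with $Z=0$.

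\paragraph{General-sum setting.}
Let $Y_h=\hV_{B_h}^2/M^2\in[0,1]$ and $\kappa_h=\max\{0,\hV_{B_h}-\E_{B_h}\hV_{B_{h+1}}\}$. Since $z=0$, we have $\tV_B\le1+\E_B\hV_{B'}$. Also $\hV_B\le\max\{\hV_B^0,0\}$. Hence
\[
\kappa_h\le1+|\xi_{B_h}|+b/n_{B_h}.
\]
The map $x\mapsto x^2$ is increasing and $2M$-Lipschitz on $[0,M]$, so
\[
\E_{B_h}Y_{h+1}-Y_h\ge\frac{v_h-2M\kappa_h}{M^2},\qquad \Var_{B_h}(Y_{h+1})\le\frac{4v_h}{M^2}.
\]
Applying $e^x\le1+x+x^2$ to the centered variable gives
\[
\E_{B_h}e^{-(Y_{h+1}-Y_h)/8}\le\exp\Big(-\frac{v_h-2M\kappa_h}{8M^2}+\frac{v_h}{16M^2}\Big)=\exp\Big(-\frac{v_h-4M\kappa_h}{16M^2}\Big).
\]
Put $Z_I=\sum_{h\in I}(v_h-4M\kappa_h)/(16M^2)$. Iterate the last inequality over $I$. The increments of $Y$ telescope to at most $1$, so $\E e^{Z_I}\le e^{1/8}$. Thus $Z=\max\{0,\max_IZ_I\}$ satisfies $\E e^Z\le1+e^{1/8}H^2\le3H^2$. For every interval,
\[
\sum_{h\in I}(1+v_h)\le H+16M^2Z+4M(H+\Xi_I+bU_I).
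\]
Substituting in \eqref{eq:cs}, we get
\[
\Xi_I\le C\sqrt{H^2\iota(1+Z)U_I}+C\sqrt{H\iota U_I\,\Xi_I}+C\big(\sqrt{H\iota b}+H\iota\big)U_I .
\]
The middle term is at most $\Xi_I/2+CH\iota U_I$, so it can be dropped at the cost of larger constants. Since $\alpha b\ge C_0H^2\iota^3/8$ and $b\ge C_0H\iota$, the lemma follows for large $C_0$. \qed

\subsubsection{Proof of Lemma~\ref{lem:br}}

The past states and signals determine the current block. A deviator therefore faces a Markov decision process on blocks, and we use backward induction. At a block that player $i$ has not flagged, the other players follow the entries. The induction step is then the definition of $\oV_B^0$. At a flagged block in the general-sum setting, every value is at most $H-h+1\le c_h$.

It remains to treat flagged blocks in the zero-sum setting. By \eqref{eq:G2}, $v_B\le9H^2$ and the AM--GM inequality,
\[
|\xi_B|\le\frac\alpha H+\frac{CH^3\iota}{\alpha n}.
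\]
For large $C_0$ the last term is at most $(b-R)/n$, so $e_B\ge-\alpha/H$. In each case of the clipping rule, $W_B\le\max\{0,W_B^0\}$. So \eqref{eq:W} and backward induction give $W_B\le(H-h+1)\alpha/H\le\alpha$. Every block of step $h$ therefore has $\oV_B\le\hV_B+\alpha\le c_h+2\alpha$.

At a block flagged by player $i$, the guarded opponent plays its reference policy. So $z=0$ and player $i$ earns at most $1$ in that step. Its value is at most $1+c_{h+1}+2\alpha\le c_h=\oV_B$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use Assouad's method. Player $1$ has $A$ actions and every other player has one. In both settings, the gap is then at least the suboptimality of player $1$'s policy.

\paragraph{Step 1: The games.}
Suppose $H\ge3$, and let $L=\lfloor(H-1)/2\rfloor\ge H/4$. There is a waiting state, $S-3$ decision states, and two absorbing states, good and bad. The episode starts in the waiting state. At step $h\le L$, whatever the action, it leaves with probability $1/(L-h+1)$ for a uniformly random decision state. Each episode thus visits exactly one \emph{context}, meaning a pair of a step and a decision state. The context is uniform over $M=L(S-3)$ possibilities.

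In context $x$, action $a$ leads to the good state with probability $1/2+\Delta\theta_{x,a}$, and to the bad state otherwise. Player $1$ earns $1$ in the good state at steps $L+2,\dots,2L+1$, and $0$ elsewhere. If $H\le2$, we instead take $L=1$ and $M=S$. The context is then a uniformly random initial state, and the only reward is Bernoulli with mean $1/2+\Delta\theta_{x,a}$ at the first step.

Group the actions into $K=\lfloor A/2\rfloor\ge A/3$ pairs. In each context, the two actions of a pair have $\theta=(+1,-1)$ or $(-1,+1)$. These $MK$ signs are independent and uniform. A leftover action has $\theta=0$. Set
\[
\tau=60\sqrt{\eps/\beta},\qquad\Delta=\beta\tau/L .
\]
For small $c$ we have $\Delta\le\tau\le1/4$.

\paragraph{Step 2: A good policy reveals the signs.}
Let $\bar p_x$ be the law of the action of the output policy, given that it reaches context $x$. The dynamics before $x$ do not depend on $\theta$, so $\bar p_x$ is determined by the output. The optimal policy plays $p_x^\star(a)\propto e^{\tau\theta_{x,a}}$ at $x$ and the reference elsewhere. Drop the output's penalties outside the contexts, and use convexity of KL, Lemma~\ref{lem:gibbs} and Pinsker's inequality. The gap is at least
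\[
\frac\beta M\sum_x\KL(\bar p_x\|p_x^\star)\ge\frac\beta{2M}\sum_x\|\bar p_x-p_x^\star\|_1^2 .
\]
Estimate the sign of each pair by comparing its two probabilities under $\bar p_x$. Under $p_x^\star$ they differ by at least $2\tanh(\tau)/A\ge\tau/A$. So each wrong sign contributes at least $\tau/A$ to $\|\bar p_x-p_x^\star\|_1$. If a fraction $F$ of all signs is wrong, Jensen's inequality shows that the gap is at least
\[
\frac\beta2\Big(\frac{FK\tau}A\Big)^2\ge\frac{\beta\tau^2F^2}{18}=200\,\eps F^2 .
\]

\paragraph{Step 3: The signs are hard to estimate.}
Let $N_j$ count the plays of pair $j$ in its context, so that $\sum_jN_j\le T$. The KL divergence between Bernoulli laws with means $1/2\pm\Delta$ is at most $16\Delta^2$. By the chain rule and Pinsker's inequality, flipping sign $j$ changes the law of the interaction by at most $(8\Delta^2\E_\theta N_j)^{1/2}$ in total variation. Averaging over $\theta$ and $j$ gives
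\[
\E F\ge\frac12\Big(1-\sqrt{8\Delta^2T/(MK)}\Big).
\]
If $T\le MK/(200\Delta^2)$, then $\E F\ge2/5$, and so $F\ge1/10$ with probability at least $1/3$. For some $\theta$, the gap is then at least $2\eps$ with probability at least $1/3$. This contradicts the assumption on the algorithm. Hence
\[
T>\frac{MK}{200\Delta^2}=\frac{MKL^2}{720000\,\beta\eps}\ge\frac{cH^3SA}{\beta\eps},
\]
as claimed. \qed

\end{document}
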